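# Chasing Unbounded Streams: A Dichotomy for Terminating and for Guarded Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existential rules allow a stream reasoner to invent new individuals at every time point. We ask which rule sets can nevertheless run forever. A *temporalisation* of a rule set is obtained by copying its predicates and rules and adding fixed integer time offsets, facts, and propositional tests on the stream. We prove a decidable dichotomy for all rule sets that are guarded or have a universally terminating skolem chase. If the derivations of the rule set, stripped of unnecessary sharing, exclude some ladder as a minor, then every temporalisation is decidable over unbounded time and, for each finite set of constants, can be monitored in constant memory. Otherwise, some temporalisation is undecidable and some needs memory linear in the length of the stream. The positive half holds for arbitrary existential rules. It covers all rule sets that are both weakly acyclic and frontier-guarded, although neither condition suffices alone.

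## 1 Introduction

A stream reasoner is meant to run indefinitely, so it must forget almost everything it reads. Without value invention this is well understood. Over a fixed set of constants, forward-propagating temporal Datalog can be evaluated by a finite automaton, and one can decide how much history is needed (Ronca et al. 2018).

Urbani, Krötzsch and Eiter (2022) added existential rules to the stream language LARS (Beck et al. 2018), so that a program can create, say, an identifier for each incident. Their language LARS⁺ is interpreted up to a finite horizon, and their acyclicity conditions make the chase up to that horizon finite. The chase still grows as the horizon advances. They list guarded rules and window validity among the open directions.

Over unbounded time, the standard restrictions fail. Lanzinger et al. (2023) showed that DatalogMTL with existential rules is undecidable for guarded and for weakly acyclic programs. They recovered decidability for the latter by changing the semantics. Temporal $\mathcal{EL}$ is undecidable too (Bourgaux et al. 2025). Decidable cases include temporal versions of DL-Lite (Artale et al. 2013) and acyclic fragments of temporal $\mathcal{EL}$ (Gutiérrez-Basulto et al. 2016). These results concern whole languages. They do not say whether time can safely be added to a given ontology, or what the obstruction is when it cannot.

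We answer both questions for terminating and for guarded ontologies, over discrete time with fixed offsets. Our contributions are the following:

- We introduce *ladder-freeness*, a condition on the time-free rules. For arbitrary existential rules it implies decidability over unbounded time. For a fixed finite set of constants, it also gives constant-memory monitors, decidable window validity, and elimination of nulls.
- We show that every terminating frontier-guarded ontology is ladder-free.
- For terminating and for guarded ontologies, we show that ladder-freeness is decidable and *necessary*. When it fails, temporalisations simulate all two-head automata.

We rely on the structure theorem of Huynh et al. (2022) for graphs without long ladders. Our translation into monadic second-order logic (MSO) follows the nesting idea behind pebble automata (Milo et al. 2003) and nested monadically defined queries (Rudolph and Krötzsch 2013). All proofs are in the appendix.

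## 2 Metric LARS⁺

We use the part of LARS⁺ in which the time points of a rule lie at fixed distances from each other.

**Syntax.** A *metric rule* has the form
$$\bigcirc^{o_1}\alpha_1\wedge\dots\wedge\bigcirc^{o_m}\alpha_m\;\to\;\exists\mathbf z.\ \bigcirc^{o'_1}\beta_1\wedge\dots\wedge\bigcirc^{o'_n}\beta_n ,$$
where $m\ge0$, $n\ge 1$, the atoms contain variables and constants, and the *offsets* $o_i,o'_j$ are integers. We omit $\bigcirc^0$. Head variables outside $\mathbf z$ must occur in the body, and they form the *frontier*. A *program* is a finite set of metric rules.

Queries use a nullary predicate $\mathsf{goal}$, which has offset 0 in heads. A Boolean conjunctive query is thus a rule with head $\mathsf{goal}$. *Signals* are designated nullary predicates that occur in no head. One of them is $\mathsf{first}$.

**Semantics.** A timeline $\mathbf T$ is $[0,h]$ or $\mathbb N$. A *data stream* $D$ assigns to each $t\in\mathbf T$ a set $D(t)$ of null-free facts over predicates that occur in no head. It has finitely many facts in total, and $\mathsf{first}\in D(t)$ iff $t=0$. A *model* extends $D$ so that each rule holds at every $t\in\mathbf T$ for which all its time points $t+o$ lie in $\mathbf T$. Here $\bigcirc^o\alpha$ means that $\alpha$ holds at $t+o$. We write $P,D,t\models\mathsf{goal}$ if $\mathsf{goal}$ holds at $t$ in all models.

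The windows of LARS⁺ unfold into metric rules. The atoms $\boxplus^n\Diamond\alpha$ and $\boxplus^n@_T\alpha$ give one rule per offset in $[-n,0]$. The atom $\boxplus^n\Box\alpha$ gives $n+1$ shifted copies of $\alpha$, and shorter variants using $\mathsf{first}$ handle the start of the stream. An equation $U=T+c$ gives an offset. Unrelated time variables and general addition are not covered.

**Definition 1.** An *ontology* $\Sigma$ is a finite set of rules without offsets and signals. Bodies are lists, so repeated atoms are kept. We tacitly include $p(\mathbf x)\to p(\mathbf x)$ and $p(\mathbf x)\to\mathsf{goal}$ for every predicate $p$.

A program $P$ is a *temporalisation* of $\Sigma$ if, after offsets and signals are deleted, some arity-preserving map on predicates sends each rule of $P$ to a rule of $\Sigma$ or to a null-free fact. The map need not be injective.

Every program is a temporalisation of its own time-free version. Up to signals and repeated atoms, this version is the set $\mathsf{strip}(P)$ of Urbani et al.

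An ontology is *terminating* if its skolem chase terminates on all inputs, as it does under weak acyclicity. It is *guarded* if each non-empty body has an atom containing all body variables. We fix one such atom as the *guard*. It is *frontier-guarded* if each non-empty frontier is contained in a body atom (Baget et al. 2011). Adding a query rule preserves termination and frontier-guardedness.

**Definition 2.** Let $\Delta$ be a finite set of constants. A stream $D$ over $\Delta$ on $[0,h]$, together with a time $t$, is encoded as the word $D(0)\cdots D(h)$ with position $t$ marked. The language $L(P,\Delta)$ contains the words with $P,D,t\models\mathsf{goal}$.

A *monitor* is a deterministic algorithm that reads a stream once and reports, after each $D(h)$, whether $\mathsf{goal}$ is entailed at $h$ on the timeline $[0,h]$. A window size $w$ is *valid* for $P$ and $\Delta$ if deleting the data before $h-w$, other than $\mathsf{first}$, never changes this answer.

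## 3 Query Answering with Ladder-Free Rules

A null is created at one time point. A join on that null therefore forces two branches of a derivation to meet at the same time. Our criterion describes the shapes that these forced meetings can form.

**Definition 3.** A *derivation* of $\Sigma$ is a finite directed acyclic multigraph with a root from which all nodes are reachable.

- Each node $v$ carries $r_v$, which is a rule of $\Sigma$ or a null-free fact, read as a rule with empty body.
- For each body atom of $r_v$, one edge leads from $v$ to a specified head atom of some node.
- There are substitutions $\sigma_v$ under which the two atoms of each edge $e$ become the same ground atom $\alpha_e$. Each existential variable $z$ of $r_v$ is sent to its own null $n_{v,z}$, which is *created* at $v$.

The labelled graph determines the substitutions, by induction from the leaves.

**Definition 4.** To *split* a node $b$, add a copy $b'$ with the same rule and outgoing edges, and redirect some but not all incoming edges of $b$ to $b'$. A derivation is *tight* if no split of it is a derivation.

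A *$k$-ladder* consists of two disjoint paths, the *rails*, and $k$ disjoint paths, the *rungs*. Each rung connects the two rails and meets them only in its ends, and the rungs appear in the same order on both rails. Edge directions are ignored.

The ontology $\Sigma$ is *ladder-free* if, for some $k\ge2$, no tight derivation of $\Sigma$ contains a $k$-ladder.

A graph contains a $k$-ladder iff it has the $2\times k$ grid as a minor. A successful split only replaces some occurrences of nulls of $b$ by the corresponding nulls of $b'$.

**Example 1.** The following weakly acyclic ontology relates invented events transitively:
$$\to\exists X.\,\mathsf{ev}(X),\qquad \mathsf{ev}(X)\wedge\mathsf{ev}(Y)\to\mathsf{rel}(X,Y),\qquad \mathsf{rel}(X,Y)\wedge\mathsf{rel}(Y,Z)\to\mathsf{rel}(X,Z).$$
Let $b_i$ create $\nu_i$, let $u_i$ derive $\mathsf{rel}(\nu_{i-1},\nu_i)$, and let $w_i$ derive $\mathsf{rel}(\nu_0,\nu_i)$ for $i\ge 2$. The join at $w_{i+1}$ prevents splitting $b_i$, so the derivation is tight. The paths $w_2\cdots w_n$ and $u_2b_2u_3\cdots u_n$ are the rails of a ladder with rungs $w_iu_i$. Hence the ontology is not ladder-free.

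Neither is the guarded ontology with the rules $p(X)\to\exists Y.\,e(X,Y)\wedge p(Y)$ and $e(X,Y)\wedge a(X)\to a(Y)$. Here each rule provides one rail.

**Example 2.** Example 4 of Urbani et al. consists of $\boxplus^3\Box\, p(X)\to\exists Y.\,q(X,Y)$ and $q(X,Y)\to\bigcirc^1p(Y)$. Its ontology is not terminating. In a tight derivation, the nodes creating nulls form a sequence, and consecutive ones are joined by at most four internally disjoint paths. There are no other cycles, and so there is no 4-ladder.

**Theorem 1.** *Let $\Sigma$ be any ontology whose tight derivations contain no $k$-ladder. Given $k$, a temporalisation $P$ of $\Sigma$, and a finite set $\Delta$ of constants, one can compute a finite automaton for $L(P,\Delta)$.*

**Corollary 1.** *Fix a ladder-free ontology. For its temporalisations $P$, entailment on the timeline $\mathbb N$ is decidable. Moreover, given $P$ and a finite $\Delta$, one can*

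1. *compute a monitor for streams over $\Delta$ whose memory does not depend on the length of the stream;*
2. *decide whether a given window size is valid, and whether any is;*
3. *compute a program without existential variables that gives the same monitor answers over $\Delta$.*

## 4 Decidability

By Example 1, neither termination nor guardedness excludes ladders. Together they do.

**Theorem 2.** *Every ontology that is terminating and frontier-guarded is ladder-free, with a computable $k$.*

Corollary 1 thus applies to every metric program in the weakly acyclic class $\mathbf L^+_{\mathsf{LWA}}$ of Urbani et al. whose stripped rules are frontier-guarded.

**Example 3.** The following program is of this kind:
$$\begin{aligned}
\mathsf{alarm}(B)&\to\exists I.\,\mathsf{open}(I,B)\\
\mathsf{open}(I,B)&\to\exists J.\,\mathsf{task}(J,I)\\
\bigcirc^{-1}\mathsf{task}(J,I)\wedge\mathsf{open}(I,B)&\to\mathsf{task}(J,I)\\
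\bigcirc^{-1}\mathsf{task}(J,I)\wedge\bigcirc^{-1}\mathsf{open}(I,B)\wedge\mathsf{slow}(B)&\to\mathsf{open}(I,B).
\end{aligned}$$
Unboundedly many incidents and tasks can be alive at once, and they depend on each other recursively. For a fixed set of values of $B$, every metric conjunctive query still has a constant-memory monitor.

For the converse, we use the rails of a ladder as two reading heads. A *two-head automaton* $M$ has finitely many states, including distinct initial and final states. Each transition $\delta$ specifies, for $j=1,2$, a move $m_j(\delta)\in\{-1,0,1\}$ and a set $A_j(\delta)$ of signals.

Head $j$ *executes* a sequence of transitions on $D$ as follows. It starts at time 0. For each $\delta$ in turn, it moves by $m_j(\delta)$ within the timeline and must find $A_j(\delta)$ at its new position. The automaton accepts $D$ if some path from the initial to the final state is executed by both heads.

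We say that $\Sigma$ *simulates two-head automata* if from every $M$ one can compute a temporalisation $P_M$ of $\Sigma$ with the following property. For all streams $D$ of signals and all $t$, we have $P_M,D,t\models\mathsf{goal}$ iff $M$ accepts $D$.

**Theorem 3 (Dichotomy).** *Let $\Sigma$ be terminating or guarded. Exactly one of the following holds.*

- *(a) $\Sigma$ is ladder-free, and $L(P,\Delta)$ is effectively regular for every temporalisation $P$ and every finite $\Delta$.*
- *(b) $\Sigma$ is not ladder-free, and it simulates two-head automata.*

*There is an algorithm that, given such a $\Sigma$, decides which case holds and computes $k$ in case (a).*

**Corollary 2.** *In case (b), the following hold already for streams of signals.*

1. *For some fixed temporalisation, entailment on $\mathbb N$ is undecidable.*
2. *For some fixed temporalisation, every monitor needs $\Omega(h)$ bits at horizon $h$.*
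3. *It is undecidable whether a given temporalisation has a valid window size.*

A monitor can always store a stream over $\Delta$ in $O(h)$ bits. So for these ontologies there is no middle ground. Either every temporalisation has a finite-state monitor, or some temporalisation forces a monitor to keep as many bits as the whole stream has, up to a constant factor.

## 5 Conclusion

For terminating and for guarded existential rules, ladders are the only obstruction to adding metric time with bounded memory, and their presence is decidable.

The dichotomy classifies ontologies, so a particular temporalisation in case (b) may still be harmless. Our hard programs use offsets of both signs, and forward-propagating programs may admit a more liberal criterion. We have not optimised the size of the automata. It remains open whether ladder-freeness is necessary for ontologies that are neither terminating nor guarded.

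## References

- Artale, A.; Kontchakov, R.; Wolter, F.; Zakharyaschev, M. 2013. Temporal description logic for ontology-based data access. *IJCAI*.
- Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; Salvat, E. 2011. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175.
- Beck, H.; Dao-Tran, M.; Eiter, T. 2018. LARS: A logic-based framework for analytic reasoning over streams. *Artif. Intell.* 261.
- Bourgaux, C.; Gnatenko, A.; Thomazo, M. 2025. Analysing temporal reasoning in description logics using formal grammars. arXiv:2508.00575.
- Calì, A.; Gottlob, G.; Kifer, M. 2013. Taming the infinite chase. *JAIR* 48.
- Courcelle, B.; Engelfriet, J. 2012. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press.
- Gutiérrez-Basulto, V.; Jung, J. C.; Kontchakov, R. 2016. Temporalized EL ontologies for accessing temporal data. *IJCAI*.
- Huynh, T.; Joret, G.; Micek, P.; Seweryn, M. T.; Wollan, P. 2022. Excluding a ladder. *Combinatorica* 42. arXiv:2002.00496.
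- Lanzinger, M.; Nissl, M.; Sallinger, E.; Wałęga, P. A. 2023. Temporal Datalog with existential quantification. *IJCAI*.
- Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. *PODS*.
- Milo, T.; Suciu, D.; Vianu, V. 2003. Typechecking for XML transformers. *JCSS* 66.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Parikh, R. 1966. On context-free languages. *JACM* 13.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; Horrocks, I. 2018. The window validity problem in rule-based stream reasoning. *KR*.
- Rudolph, S.; Krötzsch, M. 2013. Flag & check: Data access with monadically defined queries. *PODS*.
- Thatcher, J. W.; Wright, J. B. 1968. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Syst. Theory* 2.
- Urbani, J.; Krötzsch, M.; Eiter, T. 2022. Chasing streams with existential rules. *KR*. arXiv:2205.02220.

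## A Proofs for Section 3

We use throughout that MSO-definable sets of finite words and trees are effectively regular (Thatcher and Wright 1968).

Derivations of a program are defined as for ontologies, ignoring offsets. A *timing* on $D$ is a map $\tau$ from nodes to $\mathbf T$ such that:

- $\tau(v)+o\in\mathbf T$ for each offset $o$ of $r_v$;
- $\tau(u)+o=\tau(v)+o'$ for each edge from a body atom of $u$ with offset $o$ to a head atom of $v$ with offset $o'$;
- $r_v\in D(\tau(v))$ whenever $r_v$ is not a rule of the program.

**Lemma 1.** *$P,D,t\models\mathsf{goal}$ iff some tight derivation of $P$, with $\mathsf{goal}$ in the head of its root, has a timing on $D$ that sends the root to $t$.*

*Proof.* Given a timed derivation and a model, choose witnesses for the nulls from the leaves upwards. This shows that $\mathsf{goal}$ holds at $t$. Conversely, the oblivious chase is a model, and the rule applications on which one of its facts depends form a timed derivation.

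A split inherits the timing. It increases the number of nodes and preserves the number of directed paths from the root. Repeated splitting therefore ends in a tight derivation. ∎

**Lemma 2.** *Over a finite set of node labels, being a derivation and being tight are MSO-definable properties of labelled graphs.*

*Proof.* Only the existence of the substitutions needs comment. Consider the pairs $(v,s)$ where $s$ is a term of $r_v$. Along each edge, link the pairs in equal argument positions. Following edges downwards shows that every connected component contains a constant or an existential variable.

The substitutions exist iff no component contains two different constants, two different existential pairs, or one of each. This is a reachability condition.

An edge is identified by its source and a body position, so MSO can quantify over sets of edges. It can thus quantify over splits and test the same condition on the result. ∎

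Let $\mathrm{td}_2(H)$ be the least number of colours in a vertex colouring of $H$ such that every connected subgraph without a cut vertex has a colour that occurs exactly once in it. This parameter is monotone under subgraphs. If $H$ is connected and has no cut vertex, then deleting a suitable vertex decreases it. Huynh et al. (2022, Theorem 1 and its proof) show:

> If $H$ contains no $k$-ladder, then $\mathrm{td}_2(H)\le k((k-1)^2+2)$.

For a structure with unary and binary predicates, graph notions refer to its underlying undirected graph.

**Lemma 3.** *Let $\mathcal C$ be an MSO-definable class of finite connected structures with unary and binary predicates, and let $m\ge1$. One can compute an MSO sentence $\varphi$ such that, for every structure $B$:*

- *if some $A\in\mathcal C$ with $\mathrm{td}_2(A)\le m$ maps homomorphically to $B$, then $B\models\varphi$;*
- *if $B\models\varphi$, then some $A\in\mathcal C$ maps homomorphically to $B$.*

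*Proof.* A structure of *level* $j$ has a list of $j+1$ distinct elements, its *sources*. It is *buildable* if it arises from structures consisting only of their sources by the following operations, within levels $0,\dots,m$:

- fuse two structures of equal level, by taking their disjoint union and identifying corresponding sources;
- insert a new isolated source in the last or last-but-one place;
- remove the last or last-but-one source from the list, keeping the element.

*Claim.* Let $H$ be connected with $\mathrm{td}_2(H)\le m-j$, let $c\in H$, and let $A_u$ be buildable of level $j$ for each $u\in H$. Identify the last source of $A_u$ with $u$, and identify the first $j$ sources $\mathbf y$ of all the $A_u$. Then the result, with sources $\mathbf y,c$, is buildable.

We use induction on $|H|$. If $|H|=1$, one fusion suffices.

If $H$ has a cut vertex $u$, write $H=H_1\cup H_2$ with smaller connected parts that share only $u$, where $c\in H_1$. Build the part belonging to $H_2$ with last source $u$, and use it as $A_u$ for $H_1$.

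Otherwise choose $v$ with $\mathrm{td}_2(H-v)\le m-j-1$. The structure $H-v$ is connected. For each $u\neq v$, insert $v$ before the last source of $A_u$ and fuse in the tuples of $H$ over $\{u,v\}$. Apply the induction hypothesis to $H-v$ at level $j+1$. This gives sources $\mathbf y,v,c'$, where we take $c'=c$ if $c\ne v$. Fuse the result with $A_v$, extended by an isolated last source. Finally remove $v$ from the list if $c\neq v$, and remove $c'$ otherwise. This proves the claim.

Taking $j=0$ shows that every connected $A$ with $\mathrm{td}_2(A)\le m$ is buildable.

The *type* of a structure with sources is its MSO theory up to the quantifier rank of the sentence defining $\mathcal C$. There are finitely many types, and the operations above respect them (Courcelle and Engelfriet 2012, Chapter 5). The types of buildable structures, and the operations on these types, can therefore be computed by saturation.

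For a type $\theta$, let $R_\theta$ contain the images of the source lists under all homomorphisms from buildable structures of type $\theta$ to $B$. These are the least relations closed under finitely many implications of the following forms:
$$\begin{array}{ll}
\text{atoms over }\mathbf y,x\ \Rightarrow R_\theta(\mathbf y,x), & R_{\theta_1}(\mathbf y,x)\wedge R_{\theta_2}(\mathbf y,x)\Rightarrow R_\theta(\mathbf y,x),\\
R_{\theta}(\mathbf y,x)\Rightarrow R_{\theta'}(\mathbf y,y,x), & R_{\theta}(\mathbf y,y)\Rightarrow R_{\theta'}(\mathbf y,y,x),\\
R_{\theta'}(\mathbf y,y,x)\Rightarrow R_{\theta}(\mathbf y,x), & R_{\theta'}(\mathbf y,y,x)\Rightarrow R_{\theta}(\mathbf y,y).
\end{array}$$

For $|\mathbf y|=j$, let set variables $\mathbf X$ stand for the sets $R_\theta(\mathbf y,\cdot)$, and $\mathbf X'$ for the sets $R_{\theta'}(\mathbf y,y,\cdot)$. Let $\mathit{loc}_j$ state the implications of the first row, and $\mathit{link}_j$ those of the other rows, for all $x$. Put $\psi_m=\mathit{loc}_m$ and
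$$\psi_j(\mathbf y,\mathbf X)=\mathit{loc}_j(\mathbf y,\mathbf X)\wedge\forall y\,\exists\mathbf X'\big(\mathit{link}_j(y,\mathbf X,\mathbf X')\wedge\psi_{j+1}(\mathbf yy,\mathbf X')\big).$$

The tuples $\mathbf y$ form a tree, and the implications relate only equal or adjacent tuples. Hence $\psi_0(\mathbf X)$ holds iff $\mathbf X$ is the level-0 part of some family of relations closed under all implications. We take
$$\varphi=\forall\mathbf X\Big(\psi_0(\mathbf X)\to\bigvee_\theta X_\theta\neq\emptyset\Big),$$
where $\theta$ ranges over the level-0 types of buildable members of $\mathcal C$. ∎

**Proof of Theorem 1.** Take a tight derivation of $P$. Its signal leaves have one incoming edge each, so they lie on no cycle. Deleting them and renaming predicates gives a derivation of $\Sigma$. This derivation is tight, since every successful split of it lifts to the original. So the tight derivations of $P$ satisfy $\mathrm{td}_2\le m:=k((k-1)^2+2)$.

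View derivations of $P$ as structures. Unary predicates mark the root and record the rule or data fact of a node. Binary predicates record which body atom an edge connects to which head atom. As $\Delta$ is finite, the signature is finite. By Lemma 2, the class $\mathcal C$ of derivations with $\mathsf{goal}$ in the head of the root is MSO-definable.

Let $B(D,t)$ have universe $\mathbf T$. Interpret the root predicate as $\{t\}$, and every other predicate by the corresponding condition on timings. Homomorphisms to $B(D,t)$ are exactly the timings that send the root to $t$. By Lemmas 1 and 3,
$$P,D,t\models\mathsf{goal}\iff B(D,t)\models\varphi.$$
The relations of $B(D,t)$ are first-order definable in the word encoding $(D,t)$. So $L(P,\Delta)$ is effectively MSO-definable, and hence effectively regular. ∎

**Proof of Corollary 1.** Derivations are finite. Entailment on $\mathbb N$ therefore holds iff the word for $(D,t)$, followed by some number of empty letters, lies in $L(P,\Delta)$, where $\Delta$ contains the constants of $D$. This is decidable.

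For (1), use a deterministic automaton for the case $t=h$.

For (2), mark position $h-w$. The marked streams on which deletion changes the answer form a regular language. So the set of invalid $w$ is effectively ultimately periodic.

For (3), introduce a nullary predicate for each state of the monitor. A transition from $s$ to $s'$ on the letter $A$ gives the rule $\bigcirc^{-1}s\wedge\bigwedge A\to s'$. If $s$ is initial, it also gives $\mathsf{first}\wedge\bigwedge A\to s'$. Final states imply $\mathsf{goal}$. This program derives $\mathsf{goal}$ iff the monitor accepts some stream obtained by deleting facts from $D$. By monotonicity, this holds iff it accepts $D$. ∎

## B Proofs for Section 4

Replacing all constants outside $\Sigma$ by one constant $\star$ preserves derivations, their graphs, and their successful splits. From now on, facts use only $\star$ and the constants of $\Sigma$. Distinct rules use distinct variables.

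The *closure* $\mathrm{cl}(b)$ of a node is the least set that contains $b$ and, with each node, the creators of the nulls among its frontier values. For an atom $\alpha$, let $\mathrm{cl}(\alpha)$ be the union of the closures of the creators of its nulls. A set $S$ is *closed* if $\mathrm{cl}(b)\subseteq S$ for all $b\in S$.

Replacing nulls by skolem terms maps every derivation into the skolem chase of the *critical instance*, which consists of all facts over our constants (Marnette 2009). For terminating $\Sigma$, we can thus compute a bound $d_\Sigma\ge1$ on the nesting depth of these terms.

### B.1 Separation

**Lemma 4.** *Let $G$ be a tight derivation, $S$ a closed set, and $E$ a set of edges leaving a node $u$. Suppose that each null created outside $S$ that occurs in an atom of $E$ occurs neither in the head of $u$ nor in a body atom of $u$ outside $E$. Let $Z$ be the set of nodes reached by directed paths that start with an edge of $E$ and avoid $S$ after $u$. Then every edge ending in $Z$ belongs to $E$ or starts in $Z$. In particular, every path from the root to $Z$ uses $E$.*

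*Proof.* Call an edge *inner* if it belongs to $E$ or starts in $Z$. Suppose that $b\in Z$ has an incoming edge that is not inner. Choose $b$ so that no proper ancestor in $Z$ has one.

Split $b$ by redirecting its inner incoming edges to $b'$. Replace the nulls of $b$ by those of $b'$ at all nodes of $Z\setminus\{b\}$ and in the $E$-atoms of $u$. By assumption, the other atoms of $u$ are unaffected.

Consider an edge whose atom contains a null of $b$. Its source side has changed iff it is inner. If it ended in $b$, it has been redirected iff it is inner. If it ends in $c\neq b$, then the null is a frontier value of $c$. So $c$ is a proper ancestor of $b$, and $c\notin S$ because $S$ is closed. By the choice of $b$, we have $c\in Z$ iff the edge is inner.

The two sides of every edge therefore still agree, which contradicts tightness. ∎

**Proof of Theorem 2.** Let $G$ be tight, and order its nodes by $b\preceq c$ iff $b\in\mathrm{cl}(c)$. Each $\mathrm{cl}(v)$ is a chain, by induction from the leaves. Indeed, the frontier of $v$ lies in one body atom, so $\mathrm{cl}(v)\setminus\{v\}$ is contained in the closure of one child. Consequently each $\mathrm{cl}(\alpha_e)$ is a chain, and it has at most $d_\Sigma$ elements.

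Fix a closed set $S$. For $v\notin S$, put $\mu(v)=\min(\mathrm{cl}(v)\setminus S)$. Put $\mu(e)=\min(\mathrm{cl}(\alpha_e)\setminus S)$ if this set is non-empty. Closed subsets of a chain are initial segments, which gives two facts:

- An edge into $v\notin S$ has the value $\mu(v)$ or no value.
- If a null is created at $c\notin S$, then every edge and every node whose atom or head contains it has the value $\mu(c)$.

We claim that $\mu$ is defined and constant on each undirected cycle of $G-S$. In the situation of Lemma 4, only edges of $E$ connect $Z$ to the rest of $G-S$. So a cycle that uses one edge of $E$ uses two.

An edge $e$ without a value satisfies the lemma with $E=\{e\}$, so it lies on no cycle. For a node $v$ and $c\ne\mu(v)$, the edges of value $c$ leaving $v$ also satisfy the lemma. Hence the two edges of a cycle at $v$ either both have the value $\mu(v)$, or both have the same other value. This proves the claim.

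In a ladder with $k\ge2$ rungs, trimmed to its first and last rung, any two edges lie on a common cycle. If the ladder avoids $S$, all its edges thus have one value $c$. The set $S\cup\{c\}$ is closed, and a subladder with $\lfloor k/2\rfloor$ rungs avoids it.

Starting from $S=\emptyset$ and $k=2^{d_\Sigma+1}$, we can find such a value $d_\Sigma+1$ times. Some edge then has $d_\Sigma+1$ nodes in the closure of its atom, a contradiction. ∎

### B.2 Enforcing local conditions

A *scheme* over $\Sigma$ has finitely many *labels* $\lambda$, each with a rule or fact $r_\lambda$. Some labels are *accepting*. The scheme also has finitely many *tiles* $(\lambda,A,(\lambda_i,j_i,o_i)_i)$. Here $A$ is a set of signals and $i$ ranges over the body atoms of $r_\lambda$. The index $j_i$ names a head atom of $r_{\lambda_i}$ with the predicate of body atom $i$, and $o_i\in\mathbb Z\cup\{*\}$.

A *solution* on $D$ is a derivation with a label and a time $\tau(v)\in\mathbf T$ for each node. The root must have an accepting label, and each node $v$ must match a tile:

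- $v$ has label $\lambda$ and rule $r_\lambda$, and $A\subseteq D(\tau(v))$;
- its $i$-th edge leads to head atom $j_i$ of a node $v_i$ with label $\lambda_i$;
- $\tau(v_i)=\tau(v)+o_i$, unless $o_i=*$.

**Lemma 5.** *From a scheme one can compute a temporalisation $P$ of $\Sigma$ such that, for all streams $D$ of signals and all $t$, we have $P,D,t\models\mathsf{goal}$ iff the scheme has a solution on $D$.*

*Proof.* If head atom $j$ of $r_\lambda$ has predicate $p$, introduce copies $p_{\lambda j}$ and $\hat p_{\lambda j}$ of $p$, with the rules
$$p_{\lambda j}(\mathbf x)\to\hat p_{\lambda j}(\mathbf x),\qquad \bigcirc^{\pm1}\hat p_{\lambda j}(\mathbf x)\to\hat p_{\lambda j}(\mathbf x).$$
For accepting $\lambda$, add $\hat p_{\lambda1}(\mathbf x)\to\mathsf{goal}$.

For each tile, add a copy of $r_\lambda$ with the head predicates $p_{\lambda j}$ and with the signals $A$ in its body. Its $i$-th body atom uses $\bigcirc^{o_i}p_{\lambda_ij_i}$, or $\hat p_{\lambda_ij_i}$ if $o_i=*$.

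A solution becomes a timed derivation of $\mathsf{goal}$ by inserting copying steps. Conversely, dropping the root and contracting the copying steps turns such a derivation into a solution. ∎

### B.3 Certifying ladders

A tile cannot demand that two edges lead to the same node. We therefore certify such equalities by joins that a tree automaton can check.

In a derivation, a word of variables may *denote* a node, as seen from $v$. Put $[v,\varepsilon]=v$. Put $[v,x\pi]=[c,\pi]$ if $x$ is a body variable of $r_v$ and $\sigma_v(x)$ is a null created at $c$. Otherwise $[v,x\pi]$ is undefined.

Fix $d\ge1$. An *address* is a word of at most $d$ body variables in which all letters after the first are frontier variables. The *kind* of a node $v$ consists of $r_v$ and a set of equations between addresses:

- In the terminating case, this set is empty.
- In the guarded case, it contains all $\pi=\pi'$ such that $[v,\pi]$ and $[v,\pi']$ are defined and equal.

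In the guarded case, every body variable occurs in the guard. So the kind of $v$ is computable from $r_v$, the head atom used by its guard edge, and the kind of that edge's target.

A *sketch* is a finite tree whose nodes are labelled with kinds. Some leaves are flagged as *references*. Every other node has one child per body atom, with a specified head atom of the same predicate.

Let $\approx$ be the equivalence on pairs (node, address) generated as follows.

1. $(v,\pi)\approx(v,\pi')$ if $\pi=\pi'$ belongs to the kind of $v$.
2. Suppose an edge from $u$ to $v$ puts a variable $x$ of $u$ in the same argument position as a variable $y$ of $v$. Let $\pi$ be a word of fewer than $d$ frontier variables. Then $(u,x\pi)\approx(v,y\pi)$ if $y$ is in the frontier, and $(u,x\pi)\approx(v,\pi)$ if $y$ is existential.

Write $u\approx v$ for $(u,\varepsilon)\approx(v,\varepsilon)$. For a sketch $K$, let $K/{\approx}$ be the resulting quotient multigraph.

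Suppose $g$ maps $K$ into a derivation and preserves kinds and labelled edges. Then both sides of each generating pair denote the same node, or both are undefined. Hence
$$u\approx v\ \text{ implies }\ g(u)=g(v).\tag{1}$$

A spanning tree of a derivation $G$, directed away from the root, yields a sketch $K$: redirect each non-tree edge to a fresh reference with the kind of its target. We call $G$ *$d$-sketchable* if, for some spanning tree, every reference is equivalent to its target. By (1), the quotient $K/{\approx}$ is then $G$.

**Lemma 6.** *Let $\Sigma$ be terminating or guarded. If, for some $d$, its $d$-sketchable derivations contain arbitrarily long ladders, then $\Sigma$ simulates two-head automata.*

*Proof.* Given $M$, annotate the non-reference nodes of sketches with sets of signals, and the edges with elements of $\{-1,0,1,*\}$.

Call an annotated sketch $K$ *good* if $K/{\approx}$ contains a ladder with rungs $0,\dots,n$, and $M$ has a path $\delta_1\cdots\delta_n$ from the initial to the final state, such that the following holds on both rails $j$:

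- The end of rung 0 contains a node annotated with $\{\mathsf{first}\}$. For $i\ge1$, the end of rung $i$ contains a node annotated with $A_j(\delta_i)$.
- On the way from rung $i-1$ to rung $i$, the first edge is annotated with $m_j(\delta_i)$, negated if it is traversed backwards. The other edges are annotated with 0.

The relation $\approx$ is reachability in finitely many copies of the tree, and the edges of $K/{\approx}$ are those of $K$. So goodness is MSO-definable. Take a bottom-up tree automaton for it, and regard edge annotations as part of the parent's letter.

We build a scheme whose labels are pairs of a kind and a state. A label is accepting if its state is. Each transition at a non-reference node gives tiles with the annotated signals and offsets. Such a tile declares each child to be ordinary or a reference.

- An ordinary child must have the kind and state used in the transition.
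- For a reference, the transition uses the state of a reference leaf of some kind. The actual child may have any label of that kind.

We keep only the tiles in which the parent's kind is computed correctly. In any solution, all kinds are then the true ones.

Suppose $M$ accepts $D$ in $n$ steps. Take a $d$-sketchable derivation with an $(n+1)$-ladder. Annotate its rails as above, all other edges with $*$, and all other nodes with $\emptyset$. Give the nodes of rail $j$ the corresponding positions of head $j$ as times, and give all other nodes time 0. The run of the tree automaton provides the labels of a solution.

Conversely, take a solution and fix a matching tile for each node. Unravel the solution from the root, stopping at the children declared to be references. This gives a good sketch $K$ and a map $g$ as in (1). So $\tau\circ g$ is well defined on $K/{\approx}$, and it respects all annotations. Its values on rail $j$ show that head $j$ executes $\delta_1\cdots\delta_n$. Hence $M$ accepts $D$.

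Lemma 5 now gives $P_M$. ∎

### B.4 Terminating ontologies

**Lemma 7.** *If $\Sigma$ is terminating, then every tight derivation is $d_\Sigma$-sketchable.*

*Proof.* Take the sketch of any spanning tree. We first show a congruence property. Suppose that $c'\approx c$ and that the frontier variable $y$ of $c$ has a null as its value. Then
$$(c',y)\approx(c,y).\tag{2}$$
To see this, take a chain of generating pairs from $(c',\varepsilon)$ to $(c,\varepsilon)$ and append $y$ to every word. All the new words denote the creator of that null. Each describes a descent through nested skolem terms, so it has length at most $d_\Sigma$. We thus obtain another chain of generating pairs.

Now suppose that some reference is not equivalent to its target $b$. Choose $b$ so that no proper ancestor has this defect. Split $b$ by redirecting to $b'$ the edges whose ends in the sketch are not equivalent to $b$. The tree edge stays at $b$. Whenever a body variable $x$ of a node $v$ has a null of $b$ as its value, replace this null by that of $b'$ iff $(v,x)\not\approx(b,\varepsilon)$.

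Consider an edge from $u$ to $c$, with end $c'$ in the sketch, and an argument position in which a variable $x$ of $u$ holds a null of $b$.

- If $c=b$, then $(u,x)\approx(c',\varepsilon)$. So the null is replaced iff the edge is redirected.
- If $c\ne b$, the position holds a frontier variable $y$ of $c$, and $c$ is a proper ancestor of $b$. Then $c'\approx c$, and (2) gives $(u,x)\approx(c',y)\approx(c,y)$. So the null is replaced on both sides or on neither.

The split is a derivation, which contradicts tightness. ∎

### B.5 Guarded ontologies

Let $\Sigma$ be guarded. Nulls may now be nested arbitrarily deep. We show that either bounded addresses suffice, or two rails can be certified directly.

The *guard path* of a node $v$ starts at $v$ and follows guard edges down to a node with empty body. A null in the body of $v$ occurs in every atom of this path until the path reaches its creator. So the path visits all of $\mathrm{cl}(\alpha)$, for every body atom $\alpha$ of $v$.

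Suppose some nodes with non-empty body are *marked*. The *height* of a node is the number of marked nodes on its guard path. The *lag* of a null at a node where it occurs is the height of that node minus the height of the null's creator. An edge is *short* if its atom contains a null with lag at most 1 at both ends.

**Definition 5.** A *double walk* of height $n$ is a derivation with marked nodes and node sets $R_1,R_2$ such that:

- all marked nodes belong to $R_1$;
- all nodes of $R_1\cap R_2$ have height 0;
- each node of $R_j$ with positive height has a short edge to a node of $R_j$;
- some node of $R_2$ has height $n$.

Record the lag of each variable as 0, 1 or $\infty$, where $\infty$ covers larger lags and constants. Existential variables have lag 0. The other values at a node are determined by its mark and by the values at the target of its guard edge.

**Lemma 8.** *If $\Sigma$ has double walks of unbounded height, then it simulates two-head automata.*

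*Proof.* Add to the final state of $M$ a loop without moves or tests. We use a scheme in which each marked node carries a transition. Let $\mathit{word}(v)$ be the sequence of transitions on the guard path of $v$, read upwards.

The label of $v$ records its rule, its own transition if any, the last letter $\delta_v$ of $\mathit{word}(v)$ if any, the lags, and a set of *roles* contained in $\{1,2\}$. The tiles compute $\delta_v$ and the lags correctly. They check that $\mathit{word}(v)$ is a path of $M$ from the initial state, and that marked nodes have role 1.

For a node $u$ with role $j$, the tiles require the following.

- If $\mathit{word}(u)$ is empty, then $\mathsf{first}$ holds at $\tau(u)$.
- Otherwise $A_j(\delta_u)$ holds at $\tau(u)$, and $u$ has a short edge to a node $v$ with role $j$, witnessed by lags $\ell,\ell'\le1$, such that
$$\tau(u)-\ell\cdot m_j(\delta_u)=\tau(v)-\ell'\cdot m_j(\delta_v).\tag{3}$$

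A term with lag 0 is read as 0. All other edges have offset $*$. A label is accepting if it has role 2 and its last letter enters the final state.

Consider a solution. We show by induction from the leaves that, if $u$ has role $j$, then head $j$ executes $\mathit{word}(u)$ and ends at $\tau(u)$. This is clear for the empty word.

Otherwise let $w$ be the word of the creator of the witnessing null. Then $\mathit{word}(v)$ extends $w$ by $\ell'$ letters, and $\mathit{word}(u)$ extends $w$ by $\ell$ letters. By induction, head $j$ executes $w$ and ends at the right-hand side of (3). Equation (3) and the test at $u$ give the claim.

So head 2 executes the word of the root. This is also the word of a marked node, so head 1 executes it as well. Hence $M$ accepts.

Conversely, extend an accepting run by the loop to an infinite run $\delta_1\delta_2\cdots$. Take a double walk whose height is at least the length of the original run, and keep only the witnessing node of $R_2$ and its descendants. Give each marked node of height $i$ the transition $\delta_i$.

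Give each node of $R_j$ role $j$. If it has height $i$, let its time be the position of head $j$ after $i$ steps. This is consistent on $R_1\cap R_2$, where both positions are 0. Other nodes get time 0. The result is a solution, and Lemma 5 applies. ∎

**Lemma 9.** *If $\Sigma$ has no double walk of height $n\ge1$, then every tight derivation is $3n$-sketchable.*

*Proof.* Take the tree of a depth-first search that always explores the guard edge first. Fix a non-tree edge $r$ with target $b$. We show that its reference is equivalent to $b$.

*Depths.* For a null $\nu$ created at $c$, let $\mathrm{dep}(\nu)$ be one plus the length of a shortest word $\pi$ of frontier variables with $[c,\pi]=b$. This is finite iff $b\in\mathrm{cl}(c)$. Let $\mathrm{dep}(e)$ be the least depth of a null in $\alpha_e$. We need three facts.

(i) *If an edge $e$ of finite depth enters $v\neq b$, and $e'$ is the guard edge of $v$, then $\mathrm{dep}(e')\le\mathrm{dep}(e)$.* A null of least depth in $\alpha_e$ is a frontier value of $v$, or it is created at $v$ and some frontier value has smaller depth. All frontier values occur in the guard.

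(ii) *Finite depths of two nulls $\nu,\nu'$ in one atom differ by at most 1.* Their creators $c,c'$ lie on one guard path. If $c=c'$, the depths are equal. Otherwise let $c$ come first. Then $\nu'$ is a frontier value of $c$, so $\mathrm{dep}(\nu)\le\mathrm{dep}(\nu')+1$. As $b\in\mathrm{cl}(c')$, no node before $c'$ on the path is $b$. The guard edge of $c$ has depth at most $\mathrm{dep}(\nu)-1$. By (i), so has the edge of the path that enters $c'$. Its nulls are created at $c'$ or are frontier values there, so $\mathrm{dep}(\nu')\le\mathrm{dep}(\nu)$.

(iii) *In (i), we also have $\mathrm{dep}(e)\le\mathrm{dep}(e')+2$.* Indeed, $\mathrm{dep}(e)$ exceeds the finite depth of some frontier value of $v$ by at most 1, and (ii) applies to the guard.

*Two paths to $b$.* Let $u$ be the last common node of the tree paths to $b$ and to the source of $r$. By acyclicity, $u\ne b$. Let $W$ be the tree path from $u$ to the source of $r$, followed by $r$. The search reached $b$ through an earlier edge of $u$, so the first edge of $W$ is not a guard edge.

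Every edge $e$ of $W$ has finite depth. Suppose instead that $b\notin S:=\mathrm{cl}(\alpha_e)$. If $W$ meets no node of $S$ after $e$, apply Lemma 4 with $E=\{e\}$. Otherwise apply it to all edges leaving the last such node. In both cases, every path from the root to $b$ uses $E$. But the tree path to $b$ does not.

In particular, $b$ lies on the guard path of $u$. When the search entered $u$, the node $b$ was unvisited, and hence so were all nodes between $u$ and $b$ on this path. The tree path from $u$ to $b$ is therefore the guard path. The guard of $u$ contains all nulls of the first edge of $W$. By (i), no edge on the guard path to $b$ has greater depth than that edge.

*Case 1: all edges of $W$ have depth at most $3n$.* Each edge of the sketch between the reference and $b$ then gives a generating pair whose two sides denote $b$. At each intermediate node, the two addresses are equated by its kind. At both ends the address is $\varepsilon$, since no other address at $b$ denotes $b$. So the reference is equivalent to $b$.

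*Case 2: some edge of $W$ has depth greater than $3n$.* Let $e$ be the first such edge, and let $u'$ be its source. It is not a guard edge, by (i) and because the first edge of $W$ is not one. Let $f$ create a null of finite depth in $\alpha_e$. Let $R_1$ be the guard path from $f$ to $b$, and let $R_2$ be the part of $W$ from $u'$ to $b$.

The set $R_1$ lies on the guard path of $u'$, so its nodes were finished before $e$ was explored. The nodes of $R_2\setminus\{b\}$ were not. Hence $R_1\cap R_2=\{b\}$.

By (ii), the first edge of $R_1$ has depth at least $3n-1$. Its last edge has depth 1. By (i) and (iii), we can mark, for each $i\in\{1,\dots,n\}$, one node of $R_1\setminus\{b\}$ whose guard edge has depth $3i-2$ or $3i-1$.

These depths differ pairwise by at least 2. By (ii), a null of finite depth occurs in the guard of at most one marked node, so its lag is at most 1 everywhere. Thus all edges of both paths are short. The node $b$ has height 0 and $u'$ has height $n$. This is a double walk of height $n$, a contradiction. ∎

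**Lemma 10.** *It is decidable whether the heights of the double walks of $\Sigma$ are bounded. If they are, a bound is computable.*

*Proof.* Label each node with its rule, its mark, its lags, its membership in $R_1$ and $R_2$, and whether its height is 0. The first three conditions of Definition 5 are then local. Writing labels into predicates, as in Lemma 5 but without time, gives a guarded rule set $\Sigma'$. The derivations that use only its rules are exactly the correctly labelled ones.

The *cloud* of a node consists of its rule instance and all atoms, over its terms and the constants, that follow from $\Sigma'$ and the atoms at or below the node. Nulls are treated as constants here. Up to renaming nulls, there are finitely many clouds.

We use two standard facts about guarded rules (Calì et al. 2013). Entailment of facts is decidable. Also, the consequences over the terms of a rule application follow from its head and the consequences over the terms of its guard.

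A rule instance whose guard is a head atom of $v$ can be placed above $v$, after adding further nodes, iff its other body atoms lie in the cloud of $v$. Its own cloud is then computable from that of $v$. So guard paths, read upwards, correspond to the paths in a computable finite graph of clouds that start at a rule with empty body.

The heights are unbounded iff such a path to an $R_2$-node can include a cycle through a marked cloud. Otherwise the number of clouds is a bound. ∎

### B.6 The dichotomy

**Proof of Theorem 3.** We first show that a ladder-free ontology cannot simulate two-head automata.

Let $M_\cap$ move head 2 to a signal $\#$, then advance both heads together, and accept when head 1 sees $a$ and head 2 sees $b$. For $X,Y\subseteq[0,n-1]$, take the stream on $[0,2n-1]$ with $a$ at the times in $X$, with $\#$ at time $n$, and with $b$ at the times $n+Y$. It is accepted iff $X\cap Y\ne\emptyset$.

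Any two sets $X$ are distinguished by a singleton $Y$. So there are $2^n$ pairwise distinguishable prefixes of length $n$, and the language is not regular. By Theorem 1, an ontology that simulates $M_\cap$ is not ladder-free.

If $\Sigma$ is guarded, apply Lemma 10. If the heights are unbounded, then Lemma 8 and the argument above give (b). In all remaining cases, Lemma 7 or Lemma 9 provides a computable $d$ such that every tight derivation is $d$-sketchable. If $\Sigma$ is ladder-free, Theorem 1 then gives (a). Otherwise Lemma 6 gives (b).

It remains to decide between these last two cases. Consider sketches $K$ with a set of selected non-reference nodes such that:

- each $\approx$-class of nodes has a single rule and exactly one non-reference node;
- $K/{\approx}$ is a tight derivation;
- the selected nodes are the ends of the rungs on one rail of a ladder in $K/{\approx}$.

By Lemma 2, these sketches form an effectively regular tree language. Every ladder in a tight derivation is represented in it. The possible numbers of selected nodes are the word lengths of a context-free language, so they form an effectively semilinear set (Parikh 1966). We can test whether this set is finite and, if it is, compute its maximum. ∎

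**Proof of Corollary 2.** On $\mathbb N$, the two head positions act as counters. The signal $\mathsf{first}$ tests for zero, and a move by $-1$ succeeds exactly on positive values.

For (1), take a two-counter machine whose halting problem is undecidable when the input is given in its first counter (Minsky 1967). Encode the input $n$ by a signal at time $n$, to which head 1 moves first.

For (2), use $M_\cap$. After $n$ time points, a monitor must be able to assume $2^n$ different memory states.

For (3), let $M$ check for a signal $a$ at time 0 and then simulate a given two-counter machine from zero counters. If the machine does not halt, $\mathsf{goal}$ is never entailed and every window size is valid. If it halts, the answer at all sufficiently large horizons depends on $D(0)$, so no window size is valid. ∎
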